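\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sr}{\mathbb{S}_r}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\xm}{\xi_{\min}}
\newcommand{\xr}{\xi_{\min}^{\infty}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pr}[1]{|#1\rangle\!\langle#1|}

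\title{Sharp limits of multivariate Chernoff bounds\\ for quantum antidistinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the antidistinguishability problem, one receives many copies of one of $r$ known states and must name a state that was not prepared. Mishra, Nussbaum, and Wilde expressed the classical error exponent through the Hellinger transform. They bounded the quantum exponent from below by the minimal multivariate Chernoff divergence and by its regularization.

We determine how far the regularized bound can be improved for finite-dimensional states. The supremum of the ratio of the optimal exponent to this bound is $3/2$ for two states and exactly $r$ for every $r\ge3$. For $r\ge3$ the loss is shared by every quantum Hellinger transform that obeys a weak direct-sum inequality: if the transform gives a lower bound on the exponent, it loses a factor $r$ in the worst case, and if it gives an upper bound, it loses an unbounded factor. We also show that local operations and classical communication between the copies improve on the unregularized bound by at most a factor $r$, which is sharp for $r\ge4$. All these sharpness statements hold for positive definite states. Finally, we characterize the states that separable measurements antidistinguish perfectly from finitely many copies. They include triples of arbitrarily close pure qubit states, for which the exponent of local protocols is finite.
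\end{abstract}

\tableofcontents

\section{Introduction}

A system is prepared in one of the states $\rho_1,\ldots,\rho_r$, and an observer who holds $n$ copies must rule out one of them. The observer errs only by naming the true state. This task is called \emph{antidistinguishability} or \emph{state exclusion}, and its optimal error exponent is denoted by $\E$.

For probability distributions, Mishra, Nussbaum, and Wilde \cite{MNW} proved that
\begin{equation}\label{eq:classical}
\E(P_1,\ldots,P_r)=-\ln\inf_{\s}\sum_xP_1(x)^{s_1}\cdots P_r(x)^{s_r},
\end{equation}
where $\s$ ranges over probability vectors. The sum is the \emph{Hellinger transform}. For quantum states, one can apply a fixed measurement to each copy and then use \eqref{eq:classical}. Optimizing the measurement gives their lower bound $\xm$. Measuring blocks of copies gives their stronger bound $\xr$.

This leaves two questions. How much larger than $\xr$ can $\E$ be? And can the gap be closed by putting a better quantum Hellinger transform in \eqref{eq:classical}? For two states it can: the right transform is $\Tr[\rho_1^s\rho_2^{1-s}]$ \cite{ACM,NS}. We show that the answer changes as soon as there are three states.

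The reason can be seen in an example. Suppose that each copy carries a label from $\{1,\ldots,r\}$ which equals the index of the true state only with a small probability $\varepsilon$. A label is then evidence against the state that it names. The hardest data have evenly spread labels, so that only $n/r$ copies speak against any one state, and the exponent is about $\frac1r\ln\frac1\varepsilon$. Now attach to each copy a qubit that records, in two nonorthogonal states, whether the label is the true index. If $r\ge3$, the qubits can be chosen so that any two copies with \emph{different} labels allow one state to be ruled out with certainty. Errors then occur only when all $n$ labels agree, and the exponent rises to about $\ln\frac1\varepsilon$. A formula like \eqref{eq:classical} cannot register this gain, because for each $\s$ some label has weight at most $1/r$.

\subsection{Contributions}

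All systems are finite dimensional. A tuple of states is \emph{faithful} if its members are positive definite.

\begin{itemize}
\item We prove that $\E\le c_r\,\xr$, where $c_2=3/2$ and $c_r=r$ for $r\ge3$. These constants are optimal, even for faithful tuples (Theorem~\ref{thm:main}). For $r\ge3$ we give an extremal family in dimension $2r$ on which both $\E$ and $\xr$ are computed exactly (Proposition~\ref{prop:example}).

\item For $r\ge3$, we show that no quantum Hellinger transform satisfying the direct-sum inequality \eqref{eq:flag} gives the exponent. Lower bounds of this form lose a factor $r$ in the worst case, and upper bounds of this form lose an unbounded factor (Theorem~\ref{thm:barrier}). Thus $\xr$ has the best worst-case ratio of all such bounds.

\item For local operations and classical communication (LOCC) between the copies, we prove that $\E_{\LOCC}\le r\,\xm$. For $r\ge4$, the factor $r$ is approached by protocols that make two passes over the copies. Such protocols can also exceed $\xr$ by any factor below $r-2$ (Theorems~\ref{thm:locc-upper} and~\ref{thm:locc-lower}).

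\item For separable measurements and $r\ge3$, the gain over $\xm$ can be infinite. We give a linear condition on one copy that is necessary and sufficient for perfect separable exclusion from finitely many copies, with an explicit number of copies (Theorem~\ref{thm:sep}).
\end{itemize}

We do not obtain a formula for $\E$ on general tuples.

\subsection{Literature review}

Besides $\xm$ and $\xr$, the paper \cite{MNW} gives the largest pairwise Chernoff divergence as a lower bound on $\E$, together with several upper bounds. Ji, Mishra, Mosonyi, and Wilde \cite{JMMW,JMMW2} improved its semi-definite upper bound to the log-Euclidean Chernoff divergence. They noted that no barycentric Chernoff divergence, built as in \cite{MBV}, can equal $\E$, because equality already fails for $r=2$. Theorem~\ref{thm:barrier} concerns a class that does contain the exact answer for $r=2$, and it finds the size of the unavoidable loss for $r\ge3$.

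Our main example uses perfect exclusion of nonorthogonal states, found by Caves, Fuchs, and Schack \cite{CFS}, and its activation by tensor products, which is the idea of Pusey, Barrett, and Rudolph \cite{PBR}. Any three distinct pure states become perfectly antidistinguishable by a collective measurement on enough copies \cite{JMMW,RGG}. Roy et al.\ \cite{RGG} leave restricted measurements as a direction for future work, and Theorem~\ref{thm:sep} settles the separable case for the notion of exclusion used in \cite{MNW}. The upper bound $3/2$ for two states follows from a known comparison of R\'enyi divergences \cite{Jen,Wil}.

Hayashi \cite{Hay} showed that one-way adaptive measurements do not improve the exponent for two faithful states. The classical channel theorem of \cite{JMMW} gives the same conclusion for exclusion when each measurement is chosen from a finite list. Calsamiglia et al.\ \cite{CVMB} studied general LOCC for two qubit states numerically. Manna and Das Bhowmik \cite{MD} proved that product states are perfectly antidistinguishable by LOCC only if one party can do the task alone. They deduced a form of nonlocality without entanglement \cite{BDF} for exclusion. Theorem~\ref{thm:locc-upper} is a quantitative version of their obstruction for identical copies.

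\subsection{Paper organization}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} compares $\E$ with $\xr$, and Section~\ref{sec:barrier} extends the comparison to other Hellinger transforms. Sections~\ref{sec:locc} and~\ref{sec:sep} treat LOCC and separable measurements. Appendices~\ref{app:qutrit} and~\ref{app:qubit} contain two constructions used in Section~\ref{sec:locc}.

\section{Mathematical background}\label{sec:background}

\subsection{Error exponents}

Let $r\ge2$ and $[r]=\{1,\ldots,r\}$. We write $\br=(\rho_1,\ldots,\rho_r)$ for a tuple of states and $\br^{\otimes n}$ for the tuple of their tensor powers. All positive operator-valued measures (POVMs) have finitely many outcomes, and zero elements are allowed. Strictly positive priors do not affect exponents, so we omit them and set
\begin{equation}
\Err(\br):=\min_{\{M_i\}}\sum_{i\in[r]}\Tr[M_i\rho_i],\qquad
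\E(\br):=\liminf_{n\to\infty}-\frac1n\ln\Err(\br^{\otimes n}).
\end{equation}

Restricting the POVM on the $n$ copies gives three further exponents.
\begin{itemize}
\item For $\E_{\SEP}$, each $M_i$ is a sum of tensor products of $n$ positive semi-definite operators, one for each copy.
\item For $\E_{\LOCC}$, the POVM is implemented in finitely many steps. Each step applies an instrument to one copy and may depend on all earlier outcomes. A copy may be visited any number of times.
\item For the \emph{two-pass} exponent $\E_2$, a fixed instrument is first applied to each copy. Each copy is then measured separately, in a way that may depend on all outcomes of the first pass.
\end{itemize}
We have $\E_2\le\E_{\LOCC}\le\E_{\SEP}\le\E$.

\subsection{The minimal multivariate Chernoff divergence}

Let $\Sr$ be the set of strictly positive probability vectors in $\mathbb R^r$, and let $\uu=(1/r,\ldots,1/r)$. Omitting the boundary of the simplex does not change the infimum in \eqref{eq:classical} \cite{MNW}. Define
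\begin{equation}\label{eq:H}
\HH_{\s}(\br):=\inf_{\{M_x\}}\sum_x\prod_{i\in[r]}\Tr[M_x\rho_i]^{s_i},\qquad
\HH^\infty_{\s}(\br):=\inf_{\ell\ge1}\HH_{\s}(\br^{\otimes\ell})^{1/\ell},
\end{equation}
where the first infimum is over all POVMs. The minimal Chernoff divergence and its regularization are
\begin{equation}
\xm(\br)=-\ln\inf_{\s\in\Sr}\HH_{\s}(\br),\qquad
\xr(\br):=\sup_{\ell\ge1}\frac1\ell\xm(\br^{\otimes\ell})=-\ln\inf_{\s\in\Sr}\HH^\infty_{\s}(\br).
\end{equation}
It is proved in \cite{MNW} that
\begin{equation}\label{eq:MNW}
\xm(\br)\le\xr(\br)\le\E(\br).
\end{equation}

We use three elementary facts. First, by H\"older's inequality, merging outcomes cannot decrease the sum in \eqref{eq:H}. The infimum may therefore be restricted to rank-one POVMs.

Second, product measurements show that $\HH_{\s}(\br^{\otimes\ell})$ is submultiplicative in $\ell$. By Fekete's lemma, the second infimum in \eqref{eq:H} is a limit.

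Third, suppose that $\rho_i\ge b_iV\sigma_iV^\dagger$ for an isometry $V$, states $\sigma_i$, and numbers $b_i>0$. Taking tensor powers and compressing POVMs by $V$ gives
\begin{equation}\label{eq:dom}
\HH_{\s}(\br)\ge\HH_{\s}(\bs)\prod_ib_i^{s_i},\qquad
\HH^\infty_{\s}(\br)\ge\HH^\infty_{\s}(\bs)\prod_ib_i^{s_i},\qquad
\E(\br)\le\E(\bs)-\ln\min_ib_i.
\end{equation}

\subsection{Known results for two states}

For $r=2$, exclusion is the same as discrimination. If two pure states have squared overlap $t$ and weights $x,y>0$, their least weighted error is \cite{Hel}
\begin{equation}\label{eq:helstrom}
\frac{2xyt}{x+y+\sqrt{(x+y)^2-4xyt}}\in\Bigl[\tfrac12\,t\min\{x,y\},\ t\min\{x,y\}\Bigr].
\end{equation}
For general states, the quantum Chernoff theorem \cite{ACM,NS} and the asymptotic attainability of the sandwiched R\'enyi divergence by measurements \cite{MO,HT} give
\begin{align}
\E(\rho,\sigma)&=-\ln\inf_{0<s<1}\Tr[\rho^s\sigma^{1-s}],\label{eq:chernoff}\\
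\xr(\rho,\sigma)&=-\ln\inf_{1/2\le\alpha<1}\min\bigl\{\widetilde Q_\alpha(\rho,\sigma),\widetilde Q_\alpha(\sigma,\rho)\bigr\}.\label{eq:sandwiched}
\end{align}
Here $\widetilde Q_\alpha(\rho,\sigma):=\|\rho^{1/2}\sigma^{(1-\alpha)/(2\alpha)}\|_{2\alpha}^{2\alpha}$, and $\|\cdot\|_q$ is the Schatten norm. The norm $\|\cdot\|$ of an operator is its operator norm.

\section{The optimal exponent versus the regularized minimal Chernoff divergence}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $c_2=3/2$, and let $c_r=r$ for $r\ge3$. Every $r$-tuple of states satisfies
\begin{equation}
\xr(\br)\le\E(\br)\le c_r\,\xr(\br).
\end{equation}
For every $c\in(0,c_r)$ there is a faithful $r$-tuple on $\mathbb C^r\otimes\mathbb C^2$ with $\E(\br)>c\,\xr(\br)$.
\end{theorem}

The left inequality is \eqref{eq:MNW}. We prove the rest in this section, except that the example for $r\ge3$ is made faithful in Section~\ref{sec:barrier}.

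\subsection{Three or more states}

The upper bound is elementary.

\begin{lemma}\label{lem:oneshot}
For any states $\rho_1,\ldots,\rho_r$ and any POVM $\{M_1,\ldots,M_r\}$,
\begin{equation}
\sum_{j}\Tr[M_j\rho_j]\ge r^{1-r}\Bigl(\sum_j\prod_i\Tr[M_j\rho_i]^{1/r}\Bigr)^r.
\end{equation}
\end{lemma}

\begin{proof}
The $j$th product is at most $\Tr[M_j\rho_j]^{1/r}$. Now apply concavity of $t\mapsto t^{1/r}$.
\end{proof}

Applied to $n$ copies, the lemma gives
\begin{equation}
\Err(\br^{\otimes n})\ge r^{1-r}\,\HH_{\uu}(\br^{\otimes n})^r\ge r^{1-r}e^{-nr\xr(\br)}.
\end{equation}
Hence $\E\le r\,\xr$. We now show that this constant cannot be reduced when $r\ge3$.

Define the qubit states $\phi=\pr\phi$ and $\psi=\pr\psi$ by
\begin{equation}
\ket\phi=\ket0,\qquad\ket\psi=\frac{\ket0+\sqrt2\ket1}{\sqrt3}.
\end{equation}
Their squared overlap is $1/3$. The vectors
\begin{equation}
\ket{m_\pm}=\frac1{\sqrt2}\ket{00}\pm\frac12\bigl(\ket{01}-\ket{10}\bigr)
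\end{equation}
are orthonormal, and their span contains $\ket\phi\ket\phi$. Also, $\ket{m_+}$ is orthogonal to $\ket\psi\ket\phi$, and $\ket{m_-}$ is orthogonal to $\ket\phi\ket\psi$. Thus the three projections
\begin{equation}\label{eq:pair}
\pr{m_+},\qquad\pr{m_-},\qquad\I-\pr{m_+}-\pr{m_-}
\end{equation}
exclude $\psi\otimes\phi$, $\phi\otimes\psi$, and $\phi\otimes\phi$, respectively, with no error. This is an instance of the three-state criterion of \cite{CFS}.

\begin{proposition}\label{prop:example}
Let $r\ge3$, $0<\varepsilon\le1/(3r)$, and $p=(1-\varepsilon)/(r-1)$. The states
\begin{equation}\label{eq:example}
\rho_i=\varepsilon\,\pr i\otimes\psi+p\sum_{a\ne i}\pr a\otimes\phi,\qquad i\in[r],
\end{equation}
on $\mathbb C^r\otimes\mathbb C^2$ satisfy
\begin{equation}\label{eq:values}
\E(\br)=\ln\frac3\varepsilon,\qquad
\xr(\br)=\frac1r\ln\frac1\varepsilon+\frac{r-1}r\ln\frac3p.
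\end{equation}
In particular, $\E(\br)/\xr(\br)\to r$ as $\varepsilon\to0$.
\end{proposition}

\begin{proof}
The assumptions give $p\ge1/r\ge3\varepsilon$. Call the first register the \emph{label}. The states $\rho_i^{\otimes n}$ are block diagonal, with one block for each string of labels. Hence $\Err(\br^{\otimes n})$ is the sum of the optimal errors in the blocks.

Suppose that a string contains two different labels $a$ and $b$. The two corresponding qubits are in the state $\psi\otimes\phi$ under hypothesis $a$, in the state $\phi\otimes\psi$ under hypothesis $b$, and in the state $\phi\otimes\phi$ under every other hypothesis. A third hypothesis exists because $r\ge3$. The measurement \eqref{eq:pair} therefore has zero error in this block.

In the block $(a,\ldots,a)$, hypothesis $a$ contributes $\varepsilon^n\psi^{\otimes n}$, and every other hypothesis contributes $p^n\phi^{\otimes n}$. This is a two-state problem. There are $r$ such blocks, so \eqref{eq:helstrom} gives
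\begin{equation}
\frac r2\Bigl(\frac\varepsilon3\Bigr)^n\le\Err(\br^{\otimes n})\le r\Bigl(\frac\varepsilon3\Bigr)^n.
\end{equation}
This proves the formula for $\E$.

Next, fix $\s\in\Sr$ and choose $a$ with $t:=s_a\le1/r$. Let $P$ and $Q$ be the outcome distributions of any POVM on $\psi^{\otimes\ell}$ and $\phi^{\otimes\ell}$. The Cauchy--Schwarz inequality gives $\sum_x\sqrt{P(x)Q(x)}\ge3^{-\ell/2}$. With $\lambda=1/(2-2t)\in(0,1)$ we have $\sqrt{PQ}=(P^tQ^{1-t})^\lambda P^{1-\lambda}$, so H\"older's inequality gives
\begin{equation}
\sum_xP(x)^tQ(x)^{1-t}\ge3^{-\ell(1-t)}.
\end{equation}
Applying \eqref{eq:dom} to the block with label $a$, we obtain
\begin{equation}
\HH^\infty_{\s}(\br)\ge\varepsilon^t(p/3)^{1-t}\ge\varepsilon^{1/r}(p/3)^{1-1/r}.
\end{equation}

For the reverse inequality, take $\s=\uu$ and measure $\ell$ copies as follows. Read the labels. If they are not all equal, apply \eqref{eq:pair} to two copies with different labels. If they are all equal, measure $\{\psi^{\otimes\ell},\I-\psi^{\otimes\ell}\}$. Exactly $r$ outcomes have positive probability under all hypotheses, and they give
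\begin{equation}
\HH_{\uu}(\br^{\otimes\ell})\le r\bigl[\varepsilon^{1/r}(p/3)^{1-1/r}\bigr]^\ell.
\end{equation}
Letting $\ell\to\infty$ completes the proof.
\end{proof}

The pairwise lower bound of \cite{MNW} stays bounded on this family. Indeed, for $i\ne j$ we have $\Tr[\rho_i^s\rho_j^{1-s}]\ge(r-2)p\ge1/3$.

\subsection{Two states}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $r=2$]
Let $1/2\le s<1$ and $\alpha=1/(2-s)\in[2/3,1)$. Then $(1-\alpha)/\alpha=1-s$. H\"older's inequality for Schatten norms gives
\begin{equation}
\|\rho^{1/2}\sigma^{(1-s)/2}\|_{2\alpha}
\le\|\rho^{(1-s)/2}\|_{2/(1-s)}\,\|\rho^{s/2}\sigma^{(1-s)/2}\|_2
=\Tr[\rho^s\sigma^{1-s}]^{1/2}.
\end{equation}
This is the comparison of R\'enyi divergences in \cite{Jen,Wil}. Since $\Tr[\rho^s\sigma^{1-s}]\le1$, it follows that
\begin{equation}
\widetilde Q_\alpha(\rho,\sigma)\le\Tr[\rho^s\sigma^{1-s}]^{2/3}.
\end{equation}
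Exchanging the states covers $s\le1/2$. By \eqref{eq:chernoff} and \eqref{eq:sandwiched}, $\xr\ge\frac23\E$.

For sharpness, use \eqref{eq:example} with $r=2$ and $p=1-\varepsilon$, but take pure states $\psi,\phi$ with squared overlap $\varepsilon$. Then
\begin{equation}
\Tr[\rho_1^{1/2}\rho_2^{1/2}]=2\varepsilon^{3/2}p^{1/2},\qquad
\widetilde Q_\alpha(\rho_1,\rho_2)=\widetilde Q_\alpha(\rho_2,\rho_1)
=\varepsilon^{2\alpha}p^{1-\alpha}+\varepsilon p^\alpha\ge\varepsilon p.
\end{equation}
Hence $\E\ge\frac32\ln\frac1\varepsilon-\ln2$ and $\xr\le\ln\frac1{\varepsilon p}$. Now replace $\rho_i$ by $(1-\delta)\rho_i+\delta\I/4$. As $\delta\to0$, the first estimate changes by $o(1)$ by continuity of the square root, and the second changes by $o(1)$ by \eqref{eq:dom}. Letting $\delta\to0$ and then $\varepsilon\to0$ gives faithful pairs whose ratio tends to $3/2$.
\end{proof}

\section{Limits of bounds from quantum Hellinger transforms}\label{sec:barrier}

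The classical Hellinger transform is a sum of nonnegative terms, so it is at least the contribution of any one part of the sample space. We ask only this of a quantum version.

\begin{definition}\label{def:Q}
A \emph{quantum Hellinger transform} is a family $(Q_{\s})_{\s\in\Sr}$ of nonnegative functions on faithful $r$-tuples with the following property. Suppose that $\rho_i=\sum_ap_i(a)\pr a\otimes\sigma_i^a$, where the $p_i$ are strictly positive probability vectors and the $\bs^a$ are faithful tuples. Then
\begin{equation}\label{eq:flag}
Q_{\s}(\br)\ge Q_{\s}(\bs^a)\prod_{i\in[r]}p_i(a)^{s_i}\qquad\text{for every }a.
\end{equation}
Its Chernoff divergence is $\xi_Q(\br):=-\ln\inf_{\s\in\Sr}Q_{\s}(\br)$.
\end{definition}

Inequality \eqref{eq:flag} holds whenever $Q_{\s}$ is additive over direct sums and homogeneous of degree $s_i$ in its $i$th argument. Examples are $\Tr[\rho_1^{s_1}\rho_2^{s_2}]$ for $r=2$ and the log-Euclidean transform $\Tr\exp(\sum_is_i\ln\rho_i)$. By \eqref{eq:dom}, the inequality also holds for $\HH_{\s}$ and $\HH_{\s}^\infty$. We do not assume data processing, continuity, or multiplicativity under tensor products.

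\begin{theorem}\label{thm:barrier}
Let $r\ge3$, and let $Q$ be a quantum Hellinger transform. At least one of the following holds.
\begin{enumerate}
\item[(a)] The function $\xi_Q$ is unbounded above on the faithful qubit tuples with $\E\le\ln6$.
\item[(b)] For every $c\in(0,r)$ there is a faithful tuple on $\mathbb C^r\otimes\mathbb C^2$ with $\E>c\,\xi_Q$.
\end{enumerate}
In particular, (b) holds if $\xi_Q\le\E$ on all faithful tuples, and (a) holds if $\xi_Q\ge\E$ on all faithful tuples.
\end{theorem}

\begin{proof}
Suppose that (a) fails, so that $\xi_Q\le K<\infty$ on those qubit tuples. Fix $\gamma\in(0,1/2)$, take $\varepsilon$ and $p$ as in Proposition~\ref{prop:example}, and set $\delta=\varepsilon^{r/\gamma}/2$. Let $\br$ be the faithful tuple obtained from \eqref{eq:example} by replacing $\psi$ and $\phi$ with
\begin{equation}
\psi_\delta=(1-\delta)\psi+\delta\I/2,\qquad\phi_\delta=(1-\delta)\phi+\delta\I/2.
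\end{equation}

\emph{Upper bound on $\xi_Q(\br)$.} The qubit tuple $\bs^a$ attached to label $a$ has $\psi_\delta$ in position $a$ and $\phi_\delta$ elsewhere. At $\delta=0$ its exponent is $\ln3$ by \eqref{eq:helstrom}. Hence \eqref{eq:dom} gives $\E(\bs^a)\le\ln3-\ln(1-\delta)\le\ln6$, and so $Q_{\s}(\bs^a)\ge e^{-K}$ for all $\s$ and $a$. Given $\s$, apply \eqref{eq:flag} to a label with $s_a\le1/r$. This gives
\begin{equation}
Q_{\s}(\br)\ge e^{-K}\varepsilon^{s_a}p^{1-s_a}\ge e^{-K}\varepsilon^{1/r}/r,
\end{equation}
and therefore
\begin{equation}\label{eq:Qupper}
\xi_Q(\br)\le\frac1r\ln\frac1\varepsilon+K+\ln r.
\end{equation}

\emph{Lower bound on $\E(\br)$.} Read the labels of the $n$ copies. Form disjoint pairs of copies with different labels until all unpaired copies have the same label. On a pair with labels $a,b$, apply \eqref{eq:pair}. Interpret the three outcomes as a vote against $a$, against $b$, or against the least index outside $\{a,b\}$. If there are at least $\gamma n$ pairs, exclude an index with the most votes. Otherwise, exclude the common label of the unpaired copies.

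Let $i$ be the true index. Conditional on the labels, the votes are independent, and each is against $i$ with probability at most $1-(1-\delta)^2\le2\delta$. An error in the first case needs at least $\gamma n/r$ votes against $i$. By a union bound over subsets of pairs, its probability is at most
\begin{equation}
2^n(2\delta)^{\gamma n/r}=(2\varepsilon)^n.
\end{equation}
An error in the second case needs more than $(1-2\gamma)n$ labels equal to $i$. Its probability is at most $2^n\varepsilon^{(1-2\gamma)n}$. Thus
\begin{equation}\label{eq:Elower}
\E(\br)\ge(1-2\gamma)\ln\frac1\varepsilon-\ln2.
\end{equation}

Given $c<r$, choose $\gamma$ with $1-2\gamma>c/r$. For small $\varepsilon$, inequalities \eqref{eq:Qupper} and \eqref{eq:Elower} give (b).
\end{proof}

For $Q_{\s}=\HH^\infty_{\s}$, alternative (a) is ruled out by \eqref{eq:MNW}. This completes the proof of Theorem~\ref{thm:main}.

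The two theorems determine the best worst-case ratio $\E/\xi_Q$ among lower bounds of the form in Definition~\ref{def:Q}. It is $1$ for $r=2$, by \eqref{eq:chernoff}. It is $r$ for every $r\ge3$, and $\xr$ attains it.

\section{Error exponents of local measurements}\label{sec:locc}

The bound $\xm$ is achieved by repeating one measurement. We now determine how much is gained by returning to copies that have already been partly measured.

\subsection{Upper bound}

\begin{theorem}\label{thm:locc-upper}
Every LOCC measurement on $n$ copies has total error at least $r^{1-r}\,\HH_{\uu}(\br)^{rn}$. In particular,
\begin{equation}
\E_{\LOCC}(\br)\le r\,\xm(\br).
\end{equation}
\end{theorem}

\begin{proof}
For an operator $A\ge0$ on one copy, let $g(A)=\prod_i\Tr[A\rho_i]^{1/r}$. Let $h(A)$ be the infimum of $\sum_yg(A_y)$ over finite decompositions $A=\sum_yA_y$ with $A_y\ge0$. Then $h\le g$, the function $h$ is subadditive, and $h(\I)=\HH_{\uu}(\br)$.

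Refine the instruments of the protocol so that each outcome has one Kraus operator. The effect accumulated at a node of the protocol tree is then a product $A_1\otimes\cdots\otimes A_n$. The effects at its children are obtained by decomposing one factor. Assign the value $\prod_kh(A_k)$ to the node. By subadditivity, this value is at most the sum of the values of the children. Induction on the tree gives
\begin{equation}
\HH_{\uu}(\br)^n\le\sum_{\text{leaves}}\prod_kh(A_k)\le\sum_{\text{leaves}}\prod_kg(A_k).
\end{equation}
The last sum is the Hellinger transform at $\uu$ of the distributions of the leaf. Merging the leaves into the $r$ decisions cannot decrease it. Lemma~\ref{lem:oneshot} now gives the claim.
\end{proof}

\subsection{Achievability with two passes}

\begin{theorem}\label{thm:locc-lower}
Let $r\ge4$.
\begin{enumerate}
\item[(i)] For every $c\in(0,r)$ there is a faithful $r$-tuple with $\E_2>c\,\xm$.
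\item[(ii)] For every $c\in(0,r-2)$ there is a faithful $r$-tuple with $\E_2>c\,\xr$.
\end{enumerate}
\end{theorem}

Part (ii) shows that, for large $r$, almost the whole factor in Theorem~\ref{thm:main} can be gained without any joint measurement of two copies. The proof uses tuples that let the observer choose one hypothesis to test strongly, while no measurement tests several of them strongly at once.

\begin{definition}
Let $m\le r$ and $0<\delta\le\varepsilon_a\le1$ for $a\in[m]$. A faithful $r$-tuple $\bs$ is an \emph{$(\varepsilon_1,\ldots,\varepsilon_m;\delta)$-selector} if for every $a\in[m]$ there is a POVM $\{M^a_0,M^a_1,\ldots,M^a_r\}$ with
\begin{equation}\label{eq:selector}
\Tr[M_0^a\sigma_a]\le4\varepsilon_a,\qquad\Tr[M_j^a\sigma_j]\le\delta\quad\text{for all }j\in[r].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:selector}
Let $r\ge4$.
\begin{enumerate}
\item[(i)] Let $m=r$. There is $b>0$ such that, for all admissible $\varepsilon_a$ and $\delta$, some qutrit selector satisfies
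\[
\HH_{\s}(\bs)\ge b\min_{a\in[m]}\varepsilon_a^{s_a}\qquad\text{for all }\s\in\Sr.
\]
\item[(ii)] Let $m=r-2$ and $\kappa\in(0,1)$. There is $b>0$ such that, for all admissible $\varepsilon_a$ and $\delta$, some qubit selector satisfies
\[
\HH^\infty_{\s}(\bs)\ge b\,\delta^\kappa\min_{a\in[m]}\varepsilon_a^{s_a}\qquad\text{for all }\s\in\Sr.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendices~\ref{app:qutrit} and~\ref{app:qubit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locc-lower}]
Let $m=r$ in case (i) and $m=r-2$ in case (ii). Fix an integer $N\ge1$ and numbers $\gamma,\kappa\in(0,1)$. Let $\mathcal Y$ be the finite set of vectors $y$ of $m$ positive integers with $\sum_ay_a\le N+m$.

For $\varepsilon\in(0,1)$ and $y\in\mathcal Y$, let $\bs^y$ be the selector from Lemma~\ref{lem:selector} with $\varepsilon_a=\varepsilon^{1/y_a}$ and $\delta=\varepsilon^{r/\gamma}$. Define the faithful states
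\begin{equation}
\rho_i=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\pr y\otimes\sigma_i^y.
\end{equation}

Given $\s$, the vector with entries $y_a=\lceil Ns_a\rceil$ belongs to $\mathcal Y$ and satisfies $s_a/y_a\le1/N$. Apply \eqref{eq:dom} and Lemma~\ref{lem:selector} to this block. In cases (i) and (ii), respectively, we obtain
\begin{equation}\label{eq:locc-xi}
\xm(\br)\le\frac1N\ln\frac1\varepsilon+\ln\frac{|\mathcal Y|}b,\qquad
\xr(\br)\le\Bigl(\frac1N+\frac{\kappa r}\gamma\Bigr)\ln\frac1\varepsilon+\ln\frac{|\mathcal Y|}b.
\end{equation}
The constant $b$ does not depend on $\varepsilon$.

We now describe the protocol. In the first pass, read the labels $y^{(1)},\ldots,y^{(n)}$. By the Cauchy--Schwarz inequality, each label satisfies $\sum_a1/y_a\ge m^2/(N+m)$. We can therefore choose $a\in[m]$ with
\begin{equation}\label{eq:choice}
\sum_{k=1}^n\frac1{y_a^{(k)}}\ge\frac{nm}{N+m}.
\end{equation}
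In the second pass, measure each copy with the POVM $\{M_j^a\}_j$ of its selector. If more than $\gamma n$ outcomes are nonzero, exclude a most frequent nonzero outcome. Otherwise, exclude $a$.

Condition on the labels, and let $i$ be the true index. An error in the first case needs at least $\gamma n/r$ outcomes equal to $i$. By \eqref{eq:selector}, this has probability at most $2^n\delta^{\gamma n/r}=(2\varepsilon)^n$.

An error in the second case needs $i=a$ and outcome $0$ on a set of at least $(1-\gamma)n$ copies. Each copy outside this set contributes at most $1$ to the sum in \eqref{eq:choice}. A union bound over the sets bounds the probability by $2^n4^n\varepsilon^{n(m/(N+m)-\gamma)}$. Hence
\begin{equation}\label{eq:locc-E}
\E_2(\br)\ge\Bigl(\frac m{N+m}-\gamma\Bigr)\ln\frac1\varepsilon-\ln8.
\end{equation}

Given $c<m$, choose first $N$, then $\gamma$, and then $\kappa$ so that
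\begin{equation}
\frac m{N+m}-\gamma>c\Bigl(\frac1N+\frac{\kappa r}\gamma\Bigr).
\end{equation}
For small $\varepsilon$, the theorem follows from \eqref{eq:locc-xi} and \eqref{eq:locc-E}.
\end{proof}

\section{Perfect antidistinguishability by separable measurements}\label{sec:sep}

Theorem~\ref{thm:locc-upper} has no analogue for separable measurements when $r\ge3$. Define the convex cone
\begin{equation}
\mathcal C:=\Bigl\{\sum_{i\in[r]}A_i:\ A_i\ge0,\ \Tr[A_i\rho_i]=0\Bigr\}.
\end{equation}
One copy can be antidistinguished perfectly if and only if $\I\in\mathcal C$. If $\I\notin\mathcal C$, then $\xm$ is finite. Indeed, a weighted geometric mean is at least the minimum, so $\HH_{\s}(\br)\ge\Err(\br)>0$ for all $\s$. In that case $\E_{\LOCC}$ is also finite, by Theorem~\ref{thm:locc-upper}. For separable measurements, the cone is replaced by its linear span.

\begin{theorem}\label{thm:sep}
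The following are equivalent.
\begin{enumerate}
\item[(a)] There are $A,B\in\mathcal C$ with $\I=A-B$.
\item[(b)] For some $n$, a separable POVM antidistinguishes $\br^{\otimes n}$ with zero error.
\item[(c)] $\E_{\SEP}(\br)=\infty$.
\end{enumerate}
Under (a), every integer $n\ge\max\{2,\|A\|\}$ works in (b).
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Set $U=B/(n-1)\in\mathcal C$ and $V=\I-U$. Since $\|B\|=\|A\|-1\le n-1$, we have $V\ge0$. Also $U+V/n=A/n$. Expand $\I^{\otimes n}=(U+V)^{\otimes n}$, and share the term $V^{\otimes n}$ equally among the $n$ terms with exactly one factor $U$. This gives
\begin{equation}
\I^{\otimes n}=\frac1n\sum_{k=1}^nV^{\otimes(k-1)}\otimes A\otimes V^{\otimes(n-k)}+R,
\end{equation}
where $R$ is the sum of the terms with at least two factors $U$.

Every term is now a product of positive semi-definite operators with at least one factor in $\mathcal C$. Decompose one such factor as in the definition of $\mathcal C$, and assign its $i$th part to the decision $i$. The resulting POVM is separable and has zero error.

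(b)$\Rightarrow$(c). Further copies can be ignored.

(c)$\Rightarrow$(a). Suppose that (a) fails. Then $\I$ lies outside the real linear space $\mathcal C-\mathcal C$, so there is a Hermitian $Y$ orthogonal to that space with $\Tr Y=1$. Writing $\Pi_i$ for the support projection of $\rho_i$, orthogonality means that
\begin{equation}\label{eq:witness}
(\I-\Pi_i)Y(\I-\Pi_i)=0\qquad\text{for all }i.
\end{equation}
Thus $Y=\Pi_iY+(\I-\Pi_i)Y\Pi_i$. For some constant $K$, all vectors $x$ and all $i$ therefore satisfy
\begin{equation}
|\langle x|Y|x\rangle|\le2\|Y\|\,\|x\|\,\|\Pi_ix\|\le K\|x\|\,\langle x|\rho_i|x\rangle^{1/2}.
\end{equation}
For product vectors, the same inequality holds with $Y^{\otimes n}$, $\rho_i^{\otimes n}$, and $K^n$.

Write a separable POVM as $M_i=\sum_k\pr{x_{ik}}$ with product vectors $x_{ik}$, and let $d$ be the dimension of one copy. Since $\sum_{i,k}\|x_{ik}\|^2=d^n$, the Cauchy--Schwarz inequality gives
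\begin{equation}
1=\sum_{i,k}\langle x_{ik}|Y^{\otimes n}|x_{ik}\rangle
\le K^nd^{n/2}\Bigl(\sum_i\Tr[M_i\rho_i^{\otimes n}]\Bigr)^{1/2}.
\end{equation}
Hence $\E_{\SEP}\le\ln(K^2d)<\infty$.
\end{proof}

\begin{corollary}
Let $\rho_1,\ldots,\rho_r$ be pure states, not all equal. The conditions of Theorem~\ref{thm:sep} fail if and only if the states span a two-dimensional space and their Bloch vectors lie in an affine plane that misses the origin.
\end{corollary}

\begin{proof}
Write $\rho_i=\pr{\psi_i}$. The conditions fail exactly when some Hermitian $Y$ of unit trace satisfies \eqref{eq:witness}. That equation says that $Y=|\psi_i\rangle\langle v_i|+|v_i\rangle\langle\psi_i|$ for some vector $v_i$. A nonzero operator of this form has rank at most two, and its range contains $\psi_i$. So such a $Y$ can exist only if the states span a two-dimensional space, which is then the range of $Y$. On that space, let $\vec y\in\mathbb R^3$ be the Bloch vector of $Y$, and let $\vec n_i$ be that of $\rho_i$. Equation \eqref{eq:witness} becomes $\vec y\cdot\vec n_i=1$ for all $i$.
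\end{proof}

\begin{example}
Let $0<\theta<\pi/4$, and consider the three states $\ket0$ and $\cos\theta\ket0\pm\sin\theta\ket1$. Let $K_0=\pr1$ and $K_\pm$ be the projections onto their kernels. The traceless operator $\pr0-\pr1$ has negative expectation on all three kernels, so $\I\notin\mathcal C$. Hence $\xm$ and $\E_{\LOCC}$ are finite. On the other hand,
\begin{equation}
A=\frac{K_++K_-}{2\sin^2\theta}=\pr0+\cot^2\theta\,\pr1,\qquad B=(\cot^2\theta-1)K_0
\end{equation}
belong to $\mathcal C$ and satisfy $A-B=\I$. A separable measurement on $\lceil\cot^2\theta\rceil$ copies therefore makes no error. Repeating a state gives the same separation for every $r\ge3$.
\end{example}

\section{Conclusion}

\textbf{Summary.} The regularized lower bound of \cite{MNW} is within a factor $3/2$ of the optimal exponent for two states and within a factor $r$ for $r\ge3$ states. Both factors are sharp. For $r\ge3$, no Hellinger transform satisfying \eqref{eq:flag} gives a lower bound with a better worst-case ratio, and none gives an upper bound within a constant factor. The exact quantum exponent must therefore have a form different from the classical one. LOCC improves on the single-copy bound by at most a factor $r$, which is sharp for $r\ge4$. For $r\ge3$, separable measurements can improve on it by an infinite factor.

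\textbf{Future directions.} We have not determined the best constant in Theorem~\ref{thm:locc-upper} for $r=2$ or $r=3$. For $r\ge4$, the supremum of $\E_{\LOCC}/\xr$ is located here only between $r-2$ and $r$. Our extremal tuples for Theorem~\ref{thm:main} have dimension $2r$, and it would be interesting to find the largest ratio in a fixed dimension.

\appendix

\section{Proof of Lemma~\ref{lem:selector}(i)}\label{app:qutrit}

\emph{A configuration of vectors.} We first construct unit vectors $z,k_1,\ldots,k_r\in\mathbb R^3$ with three properties.
\begin{enumerate}
\item[(P1)] For $i\ne j$, the vectors $z,k_i,k_j$ are linearly independent.
\item[(P2)] For each $a\in[r]$, we have $\I=X_a+\sum_{j\ne a}w_{aj}\pr{k_j}$, where $w_{aj}\ge0$ and $X_a\ge0$ is supported on $\operatorname{span}\{k_a,z\}$.
\item[(P3)] The identity is not a linear combination of $\pr z,\pr{k_1},\ldots,\pr{k_r}$.
\end{enumerate}

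Start with the unnormalized vectors $z=(0,0,1)^T$ and $k_j=(1,j,j^2)^T$, which satisfy (P1). Since $r\ge4$, the Vandermonde determinant shows that $zz^T$ and the matrices $k_jk_j^T$ span the five-dimensional space of real $3\times3$ Hankel matrices. These are the symmetric matrices on which $\omega(X):=X_{13}-X_{22}$ vanishes.

Put $\Delta_a=k_az^T+zk_a^T$. Then $\omega(\Delta_a)=1$, so $\Delta_1-\Delta_a$ is a Hankel matrix. For $\eta>0$, define
\begin{equation}
G=zz^T+\sum_jk_jk_j^T+\eta\Delta_1.
\end{equation}
For every $a$ we can rewrite this as
\begin{equation}
G=\Bigl[(1+O(\eta))zz^T+(1+O(\eta))k_ak_a^T+\eta\Delta_a\Bigr]+\sum_{j\ne a}(1+O(\eta))k_jk_j^T.
\end{equation}
Fix $\eta$ so small that $G$ is positive definite and that, for every $a$, all coefficients are positive and the bracket is positive semi-definite. Since $\omega(G)=\eta$, the matrix $G$ is not Hankel. Multiplying all the vectors by $G^{-1/2}$ and normalizing them gives (P1)--(P3).

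\emph{The selector.} Let $u_j$ be a unit vector orthogonal to $k_j$ and $z$. On $\mathbb C^3$, set
\begin{equation}
A_j=\pr{u_j}+\varepsilon_j\bigl(\I-\pr{k_j}\bigr)+\delta\I,\qquad\sigma_j=A_j/\Tr A_j.
\end{equation}
Here $1\le\Tr A_j\le6$. Use the POVM with $M_0^a=X_a$, $M_a^a=0$, and $M_j^a=w_{aj}\pr{k_j}$ for the other $j$. Since $\Tr X_a\le2$ and $w_{aj}\le1$,
\begin{equation}
\Tr[M_0^a\sigma_a]\le2(\varepsilon_a+\delta)\le4\varepsilon_a,\qquad\Tr[M_j^a\sigma_j]\le\delta.
\end{equation}
Thus $\bs$ is a selector.

\emph{The Hellinger bound.} By (P3), there is a real symmetric $W$ with $\Tr W=1$ and with zero expectation in $z$ and in every $k_j$. Let $\mathcal X$ be the compact set of unit vectors $x\in\mathbb C^3$ with $\langle x|W|x\rangle\ge1/6$. It contains no multiple of $z$ or of any $k_j$.

By (P1), a vector orthogonal to $u_i$ and $u_j$ with $i\ne j$ is a multiple of $z$. Compactness therefore gives $b_0>0$, depending only on the configuration and $W$, such that for all $x\in\mathcal X$ and $i\ne j$,
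\begin{equation}
1-|\langle k_j|x\rangle|^2\ge b_0,\qquad
\max\bigl\{|\langle u_i|x\rangle|^2,|\langle u_j|x\rangle|^2\bigr\}\ge b_0.
\end{equation}
Hence $\langle x|A_j|x\rangle\ge b_0\varepsilon_j$ for every $j$, and $\langle x|A_j|x\rangle\ge b_0$ for all but at most one $j$. It follows that
\begin{equation}
\prod_j\langle x|\sigma_j|x\rangle^{s_j}\ge\frac{b_0}6\min_a\varepsilon_a^{s_a}\qquad\text{for }x\in\mathcal X.
\end{equation}

A rank-one POVM $\{w_x\pr x\}$ with unit vectors $x$ has $\sum_xw_x=3$. Therefore
\begin{equation}
1=\sum_xw_x\langle x|W|x\rangle\le\frac12+\|W\|\sum_{x\in\mathcal X}w_x.
\end{equation}
The outcomes in $\mathcal X$ thus have total weight at least $1/(2\|W\|)$. The claim follows with $b=b_0/(12\|W\|)$. \qed

\section{Proof of Lemma~\ref{lem:selector}(ii)}\label{app:qubit}

\emph{The selector.} Let $R_t$ be the projection onto $\cos t\ket0+\sin t\ket1$. Choose $\theta\in(0,\pi/4)$ with $\sin^2\theta<\kappa$, and choose distinct $\theta_1,\ldots,\theta_m\in(-\theta,\theta)$. Set
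\begin{equation}
A_a=\I-R_{\theta_a}+\varepsilon_a\I\quad(a\in[m]),\qquad
A_{r-1}=R_\theta+\delta\I,\qquad A_r=R_{-\theta}+\delta\I.
\end{equation}
Let $\sigma_j=A_j/\Tr A_j$, noting that $1\le\Tr A_j\le3$.

The Bloch vector of $R_{\theta_a}$ is a positive linear combination of those of $R_\theta$ and $R_{-\theta}$. Hence suitable positive multiples of $R_{\theta_a}$, $\I-R_\theta$, and $\I-R_{-\theta}$ form a POVM. Assign them to the outcomes $0$, $r-1$, and $r$. The multipliers are at most one, so \eqref{eq:selector} holds.

\emph{Reduction to the symmetric subspace.} Let $P$ be the projection onto the symmetric subspace of $(\mathbb C^2)^{\otimes\ell}$, which has dimension $\ell+1$. It commutes with every $\sigma_j^{\otimes\ell}$. Compressing a POVM to this subspace therefore does not increase any outcome probability. To bound $\HH_{\s}(\bs^{\otimes\ell})$ from below, it suffices to consider rank-one POVMs $\{w_x\pr x\}$ on the subspace, with unit vectors $x$.

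Call $x$ \emph{good} if $|\langle0^\ell|x\rangle|^2\ge1/(2\ell+2)$. We have $\sum_xw_x=\ell+1$ and $\sum_xw_x|\langle0^\ell|x\rangle|^2=1$. So the good vectors have total weight at least $1/2$.

\emph{The last two states.} Fix $j\in\{r-1,r\}$. Let $\Pi$ project onto the span of the product eigenvectors of $A_j^{\otimes\ell}$ that have at most $\kappa\ell$ factors with eigenvalue $\delta$. Then $A_j^{\otimes\ell}\ge\delta^{\kappa\ell}\Pi$.

In the state $\ket{0^\ell}$, the number of such factors is binomial with parameter $\sin^2\theta<\kappa$. Hence $\|(\I-\Pi)\ket{0^\ell}\|$ decays exponentially in $\ell$. For all large $\ell$, every good $x$ satisfies
\begin{equation}
\|\Pi x\|\ge|\langle0^\ell|x\rangle|-\|(\I-\Pi)\ket{0^\ell}\|\ge(4\ell+4)^{-1/2},
\end{equation}
and therefore
\begin{equation}\label{eq:partners}
\langle x|A_j^{\otimes\ell}|x\rangle\ge\frac{\delta^{\kappa\ell}}{4\ell+4}.
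\end{equation}

\emph{The first $m$ states.} Recall that $P=(\ell+1)\int\pr w^{\otimes\ell}\,dw$, where $w$ is a uniformly random unit vector in $\mathbb C^2$. For a fixed unit vector $v$, the variable $|\langle w|v\rangle|^2$ is uniform on $[0,1]$, so its logarithm has mean $-1$. For arbitrary vectors $v_k$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|P(v_1\otimes\cdots\otimes v_\ell)\|^2=(\ell+1)\int\prod_k|\langle w|v_k\rangle|^2\,dw\ge e^{-\ell}\prod_k\|v_k\|^2.
\end{equation}

A homogeneous polynomial in two variables splits into linear factors. So every symmetric unit vector has a Majorana representation $x=\lambda P(x_1\otimes\cdots\otimes x_\ell)$, with unit vectors $x_k$ and $|\lambda|\ge1$. Taking $v_k=A_a^{1/2}x_k$ in \eqref{eq:jensen} gives
\begin{equation}
\langle x|A_a^{\otimes\ell}|x\rangle\ge e^{-\ell}\prod_k\langle x_k|A_a|x_k\rangle.
\end{equation}

The angles $\theta_a$ are distinct. By compactness, there is $b_0\in(0,1]$ such that every unit vector $v$ satisfies $\langle v|(\I-R_{\theta_a})|v\rangle\ge b_0$ for all but at most one $a\in[m]$. For the remaining index, $\langle v|A_a|v\rangle\ge\varepsilon_a$. Applying this to each $x_k$ yields
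\begin{equation}\label{eq:useful}
\prod_{a\in[m]}\langle x|A_a^{\otimes\ell}|x\rangle^{s_a}\ge\Bigl(\frac{b_0}e\min_{a\in[m]}\varepsilon_a^{s_a}\Bigr)^\ell.
\end{equation}

Combine \eqref{eq:partners} and \eqref{eq:useful}, normalize the states, and sum over the good vectors. For all large $\ell$ this gives
\begin{equation}
\HH_{\s}(\bs^{\otimes\ell})\ge\frac1{8(\ell+1)}\Bigl(\frac{b_0}{3e}\,\delta^\kappa\min_{a\in[m]}\varepsilon_a^{s_a}\Bigr)^\ell.
\end{equation}
Since $\HH_{\s}^\infty(\bs)=\lim_\ell\HH_{\s}(\bs^{\otimes\ell})^{1/\ell}$, the claim follows with $b=b_0/(3e)$. \qed

\end{document}
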